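# How accurate must the linesearch be for Nonlinear Conjugate Gradient methods with a modified secant preconditioner?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Polak–Ribière method preconditioned by the modified secant update of Caliciotti, Fasano and Roma, with full memory, any fixed admissible parameters, and a reset of non-descent directions. We ask which tolerances $\sigma$ in the strong Wolfe curvature condition guarantee convergence on every strongly convex $C^2$ function of $n$ variables. The answer is doubly exponential in $n$. First, with no assumption on the spectrum of the preconditioners, we prove convergence whenever $\log(1/\sigma)\ge Cn^32^n$, where $C$ depends only on the parameters. Asymptotically exact linesearches give R-superlinear convergence. Second, for all large $n$, we construct a strongly convex function and a run that converges to a nonstationary point, with $\log(1/\sigma)$ proportional to $2^n$. Only one linesearch in every $2^{n-2}$ is inexact in this run. Hence, in the worst case, the linesearch must deliver $2^{n+O(\log n)}$ correct digits.

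**Keywords:** Preconditioned Nonlinear Conjugate Gradient, Self-scaling updates, Wolfe conditions, Global convergence.

## 1 Introduction

Consider the problem $\min_{x\in\mathbb R^n}f(x)$ and the Preconditioned Nonlinear Conjugate Gradient (PNCG) iteration

$$x_{k+1}=x_k+\alpha_kp_k,\qquad p_{k+1}=-M_{k+1}g_{k+1}+\beta_{k+1}p_k,\qquad \beta_{k+1}=\frac{y_k^TM_{k+1}g_{k+1}}{g_k^TM_kg_k},\tag{1.1}$$

where $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Caliciotti, Fasano and Roma [4] proposed the preconditioner

$$M_{k+1}=\delta_kM_k+\frac{v_kv_k^T}{(\varepsilon-\tau)s_k^Ty_k}+\tau\frac{s_ks_k^T}{s_k^Ty_k},\qquad \delta_k=(1-\varepsilon)\frac{s_k^Ty_k}{y_k^TM_ky_k},\qquad v_k=(1-\tau)s_k-\delta_kM_ky_k,\tag{1.2}$$

with $0<\tau<\varepsilon<1$. This is their formula (5.3), with the settings of their Proposition 5.5 and $\varepsilon_k=\varepsilon$, $\omega_k=\tau\alpha_k$. Their experiments use $\varepsilon=1/2$, $\tau=1/4$, a strong Wolfe linesearch and a truncated memory. Here we study the full recursion.

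The convergence theorem of [4] uses another linesearch and assumes uniform bounds on the eigenvalues of $M_k$. The authors leave the control of ill-conditioning, and the choice of a linesearch suited to (1.2), to further work. The damped variants in [2] act on the update. We ask instead whether an accurate linesearch is by itself a safeguard.

The question is natural for (1.2), since this update shrinks the whole old matrix and then only adds to it. A direction that the iterates neglect can therefore fade from the preconditioner. On a quadratic, exact linesearches end the process within $n$ steps. We want to know how much of this protection survives small errors.

Let $\sigma^*(n)$ be the supremum of the strong Wolfe tolerances that guarantee convergence on all strongly convex $f\in C^2(\mathbb R^n)$; Section 2 gives the precise definition. Set

$$\theta=\frac{1-\tau}{\varepsilon-\tau},\qquad \rho=\frac{4(1-\varepsilon)}{1+\sqrt\theta}.$$

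Since $\theta>1/\varepsilon$, every admissible pair of parameters satisfies

$$\rho<4\sqrt\varepsilon\,(1-\sqrt\varepsilon)\le1.\tag{1.3}$$

We prove that, for all sufficiently large $n$,

$$\exp(-Cn^32^n)\ \le\ \sigma^*(n)\ \le\ \rho^{\,2^{n-6}}.\tag{1.4}$$

For the parameters tested in [4] one has $\rho=\sqrt3-1$. Thus a safe tolerance exists in each dimension, but any fixed tolerance $\sigma$ becomes unsafe in dimension $\log_2\log(1/\sigma)+O(1)$, as $\sigma\to0$.

The closest earlier results concern quasi-Newton methods, because (1.2) is a self-scaling update in the sense of Oren and Luenberger [10], lying outside the convex class.

* On strongly convex functions, every Wolfe tolerance is safe for BFGS [12] and for the convex Broyden class without DFP [3]. The same holds for the self-scaling methods covered by Nocedal and Yuan [9] and by Al-Baali [1].
* DFP converges with exact linesearches [11]. However, Liu, Wang, Wen, Yuan and Zhang [7] recently showed that no positive tolerance is safe for it, already when $n=2$.
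* For BFGS-type methods, failure with arbitrary Wolfe constants is known on nonconvex functions [5].

In these results the dimension does not affect the safe tolerance. We are not aware of an earlier threshold such as (1.4) for a conjugate gradient or quasi-Newton method.

We borrow two techniques. Determinant estimates as a route to convergence go back to Powell [11, 12]. Prescribing the iterates first, and then recovering $f$ by Whitney extension, follows Mascarenhas [8]. Recursively nested steps on widely separated scales also appear, as a design principle, in Kelner et al. [6].

Section 2 rewrites the method in a monotone form. Section 3 proves the left inequality in (1.4). Section 4 describes a family of steps that can be computed exactly, and Section 5 uses them to prove the right inequality. Section 6 contains conclusions, and the Appendix contains two auxiliary results.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $\|u\|_H^2=u^THu$. The letter $C$ and the symbol $O(\cdot)$ denote constants depending only on $\varepsilon,\tau$, while $K$ may also depend on $n$. Both $C$ and $K$ may change from line to line. Within one iteration we often drop the index $k$ and write $+$ for $k+1$.

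## 2 General remarks on the preconditioned scheme

Given $\sigma\in(0,1)$ and $\mu\in(0,1/2)$, we consider the following scheme.

> **PNCG scheme**
>
> **Step 1:** Choose $x_1$ and $M_1\succ0$. Set $p_1=-M_1g_1$ and $k=1$.
>
> **Step 2:** If $g_k=0$, stop. Otherwise take any $\alpha_k>0$ such that $x_{k+1}=x_k+\alpha_kp_k$ satisfies
> $$f(x_{k+1})\le f(x_k)+\mu g_k^Ts_k,\qquad |\eta_k|\le\sigma,\quad\text{where }\ \eta_k=\frac{g_{k+1}^Ts_k}{g_k^Ts_k}.$$
>
> **Step 3:** Compute $M_{k+1}$ and $p_{k+1}$ by (1.2) and (1.1). If $g_{k+1}^Tp_{k+1}\ge0$, reset $p_{k+1}=-M_{k+1}g_{k+1}$. Increase $k$ and return to Step 2.

The reset only keeps the scheme well defined, and it never occurs in our counterexample. The scheme is invariant under linear changes of variables, provided $M_1$ is transformed accordingly.

A *$\sigma$-run* is an infinite sequence generated by the scheme, for some $\mu$, $x_1$ and $M_1$. We define $\sigma^*(n)$ as the supremum of those $\sigma$ for which every $\sigma$-run, on every strongly convex $f\in C^2(\mathbb R^n)$, converges to the minimizer.

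It is convenient to remove the accumulated scaling. Set $H_k=M_k/(\delta_1\cdots\delta_{k-1})$ and $B_k=H_k^{-1}$, and at each iteration define

$$a=y^THy,\qquad b=s^Ty,\qquad c=s^TBs,\qquad m=g^THg,\qquad w=(1-\varepsilon)\frac ba,$$

$$z=y-\frac bcBs,\qquad r=z^THz=a-\frac{b^2}c,\qquad \psi=\frac{\theta-1}{a+(\theta-1)r},\qquad D=\frac{\det H_+}{\det H}.$$

Note that $b=(1-\eta)|g^Ts|>0$, that $s^Tz=0$, and that

$$0<\psi\le(\theta-1)/a,\qquad 1/\theta\le1-\psi r\le1.\tag{2.1}$$

**Proposition 2.1** *At every iteration the following hold.*

*(i) $B_+s=wy$ and*
$$B_+=B-\frac{Bss^TB}{c}+w\frac{yy^T}{b}-\psi zz^T.\tag{2.2}$$

*(ii) $H\preceq H_+\preceq DH$ and $\dfrac{c}{wb}\le D\le\dfrac{\theta c}{wb}$.*

*(iii) $p_k=-M_k\tilde g_k$, where $\tilde g_1=g_1$ and*
$$\tilde g_{k+1}=g_{k+1}+\zeta_ky_k,\qquad \zeta_k=\eta_k\,\frac{g_k^TH_k\tilde g_k}{m_k},\tag{2.3}$$
*except that $\zeta_k=0$ in case of a reset. Moreover $|\zeta_k|\le|\eta_k|$.*

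**Proof:** We have $\delta_1\cdots\delta_k=w_k$. Let $P=I-sy^T/b$ and $u=PHy$. Then $v_k=(\varepsilon-\tau)s-wu$ and
$$H=PHP^T+\frac{us^T+su^T}{b}+\frac{a\,ss^T}{b^2}.$$
Substituting in (1.2), the mixed terms cancel, and
$$H_+=\bar H+(\theta-1)\frac{uu^T}a,\qquad \bar H=PHP^T+\frac{ss^T}{wb}.$$
The matrix $\bar H$ is the BFGS update of $H$ for the pair $(s,wy)$. Its inverse consists of the first three terms of (2.2), and $\det\bar H/\det H=c/(wb)$. Since $\bar Hz=u$ and $z^Tu=r$, the Sherman–Morrison formula gives (i), together with $D=c/[wb(1-\psi r)]$.

By (1.2) we have $H_+\succeq H$. So the eigenvalues of $H^{-1}H_+$ are at least $1$, and their product is $D$. This proves (ii).

The secant equation $M_{k+1}y_k=s_k$ gives $\beta_{k+1}=s_k^Tg_{k+1}/g_k^TM_kg_k=-\alpha_k\zeta_k$, whence (2.3). It also gives $\beta_{k+1}g_{k+1}^Tp_k\ge0$. Therefore $0<-g_k^Tp_k\le g_k^TM_kg_k$ for all $k$, and $|\zeta_k|\le|\eta_k|$. $\square$

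## 3 Global convergence with an accurate linesearch

**Assumption 3.1** *The function $f\in C^2(\mathbb R^n)$ is strongly convex, and $\{x_k\}$ is a $\sigma$-run for some $\sigma\in(0,1)$.*

We shall show that, within $2^n$ accurate steps, either $m_k$ falls sharply or $\det H_k$ rises sharply. Both effects are measured by

$$q_k=18D_k^2\,\frac{m_k}{m_{k+1}}.$$

The Cauchy–Schwarz inequality gives $b^2/c\le4m$. Hence Proposition 2.1 yields $\|y\|_{H_+}^2=b/w\le4Dm$, and then $m_+\le9Dm$. It follows that

$$q_k\ge2D_k\ge2,\qquad m_k\le q_km_{k+1},\qquad \|y_k\|^2_{H_{k+1}}=\frac{b_k}{w_k}\le q_km_{k+1}.\tag{3.1}$$

For $\chi\in(0,1)$, a set $J$ of $2^n$ consecutive indices is called a *$\chi$-window* if, in suitable linear coordinates,

$$|\eta_k|\le\chi,\qquad \|y_k-s_k\|\le\chi\|s_k\|\qquad(k\in J).$$

In the next two propositions we use these coordinates. We write $\hat s_k=s_k/\|s_k\|$ and $Q=\prod_{k\in J}q_k$, so that $Q\ge2^{2^n}\ge4n$.

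The first result is a perturbed form of the classical hereditary property (compare Proposition 5.1 of [4]). Apart from a power of $Q$, conjugacy to $s_j$ is spoiled only by later steps whose weight exceeds $w_j$.

**Proposition 3.2** *Let $J$ be a $\chi$-window with $\chi\le Q^{-2}$. Then, for $j<k$ in $J$,*
$$|\hat s_j^T\hat s_k|\le\chi\,Q^C\prod_{l=j+1}^k\max\{1,w_l/w_j\}.$$

**Proof:** Fix $j$. Set $\bar\chi=\chi\sqrt Q\le1/2$, $W_k=\max\{1,w_k/w_j\}$ and
$$\bar s=\frac{s_j}{\sqrt{w_jb_j}},\qquad \bar y=B_{j+1}\bar s=\sqrt{\frac{w_j}{b_j}}\,y_j.$$
By monotonicity, $\|\bar s\|_{B_k}\le1$ for $k>j$. For such $k$ define
$$E_k=\bar\chi+\|B_k\bar s-\bar y\|_{H_k}+\frac{|g_k^T\bar s|}{\sqrt{m_k}}.$$
Since $|g_{j+1}^Ts_j|\le2\chi b_j$, relation (3.1) gives $E_{j+1}\le3\bar\chi$.

Let $k\in J$ with $k>j$. By (2.3) and (3.1), $\|\tilde g_k-g_k\|_{H_k}\le\bar\chi\sqrt{m_k}$. Thus $\|\tilde g_k\|_{H_k}\ge\sqrt{m_k}/2$ and $|\tilde g_k^T\bar s|\le E_k\sqrt{m_k}$. As $B_ks_k/\sqrt{c_k}=-\tilde g_k/\|\tilde g_k\|_{H_k}$, we obtain

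$$|s_k^TB_k\bar s|\le2E_k\sqrt{c_k},\qquad |s_k^T\bar y|\le3E_k\sqrt{c_k}.\tag{3.2}$$

Using $c_k\le D_kw_kb_k$, the second bound becomes $|s_k^Ty_j|\le3E_k\sqrt{D_kW_kb_jb_k}$. In the window $\|s\|^2/2\le b\le2\|s\|^2$, so both $s_k^Ts_j$ and $y_k^Ts_j$ differ from $s_k^Ty_j$ by at most $4\chi\sqrt{b_jb_k}$. Therefore

$$|\hat s_j^T\hat s_k|\le14E_k\sqrt{D_kW_k},\qquad |y_k^T\bar s|\le7E_kW_k\sqrt{D_kb_k/w_k}.\tag{3.3}$$

We now estimate $E_{k+1}$. From (3.1) and (3.3),
$$|g_{k+1}^T\bar s|/\sqrt{m_{k+1}}\le8q_kW_kE_k.$$
Moreover $\|B_k\bar s-\bar y\|_{H_{k+1}}\le\sqrt{D_k}E_k$. By (2.2), the vector $(B_{k+1}-B_k)\bar s$ is a sum of three terms. By (3.2) and (3.3), their $H_{k+1}$-norms are at most
$$2\sqrt{D_k}E_k,\qquad 7\sqrt{D_k}W_kE_k,\qquad \psi_k\sqrt{D_ka_k}\,\big(|y_k^T\bar s|+2E_k\sqrt{a_k}\big).$$
The last quantity is at most $C\sqrt{D_k}W_kE_k$, by (2.1) and $b_k/w_k=a_k/(1-\varepsilon)$.

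Since $q_k\ge2$, we conclude that $E_{k+1}\le q_k^CW_kE_k$. Iterating and applying (3.3) gives the result. $\square$

**Proposition 3.3** *Every $\chi$-window satisfies $Q\ge\chi^{-1/(Cn^2)}$.*

**Proof:** We may assume $\chi\le Q^{-2}$. Let $B$ be the matrix at the first index of $J$, and let $S=Q^5$. For $k\in J$ we have $B_{k+1}\preceq B\preceq QB_{k+1}$, so that
$$\hat s_k^TB\hat s_k\le2Qw_k,\qquad y_k^TB^{-1}y_k/\|s_k\|^2\le2/w_k.$$
The first inequality bounds the component of $\hat s_k$ on eigenvalues of $B$ above $Sw_k$. The second bounds the component of $y_k/\|s_k\|$ on eigenvalues below $w_k/S$. Hence the distance of $\hat s_k$ from the spectral subspace of $B$ associated with $[w_k/S,Sw_k]$ is at most

$$\sqrt{2Q/S}+\sqrt{2/S}+\chi\le4Q^{-2}\le\frac1{4n^2}.\tag{3.4}$$

In particular, that interval contains an eigenvalue.

Let $I_1<\dots<I_p$ be the connected components of the union of the intervals $[\lambda/S,S\lambda]$, where $\lambda$ ranges over the eigenvalues of $B$. Let $d_i$ be the number of eigenvalues in $I_i$, counted with multiplicity. Then $\sum d_i=n$ and $\max I_i/\min I_i\le S^{2n}$. Label $k\in J$ with $i$ when $w_k\in I_i$. In that case every eigenvalue in $[w_k/S,Sw_k]$ also belongs to $I_i$.

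Since $\prod(d_i+1)\le2^n$, Lemma A.1 provides a subinterval of $J$ whose largest label $i$ occurs exactly $d_i+1$ times. Consider the corresponding unit vectors $\hat s_k$. By (3.4) they lie within $1/(4n^2)$ of a subspace of dimension $d_i$. Their Gram matrix therefore has an eigenvalue at most $(n+1)/(16n^4)<3/4$. By Gershgorin's theorem, two of them satisfy
$$|\hat s_j^T\hat s_k|>\frac1{4n}\ge\frac1Q.$$

Apply Proposition 3.2 to this pair. Indices with a smaller label contribute a factor $1$. At most $n$ indices have label $i$, and each contributes at most $S^{2n}$. Thus $1/Q\le\chi Q^{C+10n^2}$, as required. $\square$

**Theorem 3.4** *Let Assumption 3.1 hold and set $\bar\eta=\limsup_k|\eta_k|$. There is a constant $C$, depending only on $\varepsilon$ and $\tau$, such that*
$$\limsup_{k\to\infty}\|g_k\|^{1/k}\le C^n\,\bar\eta^{\,1/(Cn^22^n)}.\tag{3.5}$$
*Consequently:*

*(i) for a suitable $C$ and every $n\ge1$, all $\sigma$-runs with $\sigma\le\exp(-Cn^32^n)$ converge R-linearly to the minimizer;*

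*(ii) if $\eta_k\to0$, the run converges R-superlinearly to the minimizer.*

**Proof:** The iterates remain in a compact level set, and $f(x_k)-f(x_{k+1})\ge\mu b_k/2$. Strong convexity then gives $s_k\to0$. Let $A_k=\nabla^2f(x_k)$ and fix $\chi\in(\bar\eta,1)$. By uniform continuity of the Hessian, for every large $k$ the set $\{k,\dots,k+2^n-1\}$ is a $\chi$-window, in the coordinates where $A_k=I$. Proposition 3.3 yields

$$\liminf_{k\to\infty}(q_1\cdots q_k)^{1/k}\ge\chi^{-1/(Cn^22^n)}.\tag{3.6}$$

In the same coordinates, $\|y_k-s_k\|\le\|s_k\|/2$ for large $k$. Then $\|P\|\le4$ and $\|s\|\|y\|\le3b$. The proof of Proposition 2.1 gives
$$H_+\preceq\theta PHP^T+\frac{a\,ss^T}{(1-\varepsilon)b^2},$$
so that $\|H_+\|\le C\|H\|$. Also $A_{k+1}\preceq2A_k$ for large $k$. Hence the largest eigenvalue of $H_kA_k$ eventually grows by at most a factor $C$ per step, and
$$\limsup_k(\det H_k)^{1/k}\le C^n.$$

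Finally,
$$q_1\cdots q_k=18^k\Big(\frac{\det H_{k+1}}{\det H_1}\Big)^2\frac{m_1}{m_{k+1}},\qquad m_{k+1}\ge g_{k+1}^TH_1g_{k+1}.$$
Combining these relations with (3.6) and letting $\chi\downarrow\bar\eta$ proves (3.5). Items (i) and (ii) follow by strong convexity. $\square$

The asymptotic bound (3.5) depends neither on the conditioning of $f$ nor on $M_1$.

## 4 A framework of triangular steps

We now show that the length $2^n$ of the windows reflects the actual behaviour of the method. For the moment we construct only vectors $s_k,y_k$. The objective function is recovered in Section 5.1.

A *state* is a triple $(B,g,\tilde g)$ such that $B=H^{-1}\succ0$, $g^TH\tilde g>0$, and the first entries of $g$ and $\tilde g$ equal $1$. The superscript $[j]$ denotes truncation to the first $j$ coordinates. Factor
$$B=L\,\mathrm{diag}(1/\lambda^{(1)},\dots,1/\lambda^{(n)})\,L^T,$$
with $L$ unit lower triangular. We call the numbers $\lambda^{(j)}$ *pivots*. Set $\Delta^{(0)}=1$ and

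$$\Delta^{(j)}=\det B^{[j]},\qquad \langle u,u'\rangle_j=(u^{[j]})^T(B^{[j]})^{-1}u'^{[j]}=\sum_{l\le j}\lambda^{(l)}(L^{-1}u)_l(L^{-1}u')_l,\qquad |u|_j^2=\langle u,u\rangle_j.\tag{4.1}$$

The pivot $\lambda^{(j)}=\Delta^{(j-1)}/\Delta^{(j)}$ is the last diagonal entry of $(B^{[j]})^{-1}$. By Proposition 2.1(ii), an update multiplies it by a factor in $[1,D]$.

The *level* of a state is the position $i$ of the last nonzero entry of $H\tilde g$. Equivalently, $|\tilde g|_{i-1}<|\tilde g|_i=|\tilde g|_n$. For $i\ge2$ and $\eta\in[0,1)$, a *triangular step* is defined as follows.

* Take $s=-\alpha H\tilde g$, with the unique $\alpha>0$ such that $(e_i^Ts)^2=-(1-\eta)g^Ts$.
* Take $y$ with $y^{[i-1]}=0$ and $e_i^Ty=e_i^Ts$. The entries of $y$ after the $i$-th are free.
* Set $g_+=g+y$, and compute $B_+$ and $\tilde g_+$ from (2.2) and (2.3).

Then $b=(e_i^Ts)^2$ and $g_+^Ts=\eta\,g^Ts$.

**Proposition 4.1** *Consider a triangular step of level $i$, and set $r^{(j)}=|z|_j^2$ for $j\ge i$.*

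*(i) We have*
$$\frac{b^2}c=(1-\eta)^2\frac{\langle g,\tilde g\rangle_n^2}{|\tilde g|_n^2},\qquad r^{(i)}=\frac{b^2}c\cdot\frac{|\tilde g|_{i-1}^2}{|\tilde g|_n^2-|\tilde g|_{i-1}^2}>0.$$
*The free entries of $y$ can produce any values $r^{(i+1)}\le\dots\le r^{(n)}=r$ not smaller than $r^{(i)}$.*

*(ii) Let $j\ge i$. In the inner products (4.1) associated with $B_+$,*
$$\langle y,z\rangle_j=0,\qquad |y|_j^2=\frac a{1-\varepsilon},\qquad \frac1{|z|_j^2}=\frac1{r^{(j)}}-\psi.$$
*Moreover $\Delta_+^{(j)}/\Delta^{(j)}=(1-\varepsilon)\dfrac{b^2}{ac}(1-\psi r^{(j)})$.*

*(iii) Let $j<i$. Then $g_+^{[j]}=g^{[j]}$ and $B_+^{[j]}=(B-\kappa\tilde g\tilde g^T)^{[j]}$, where*
$$\kappa=\frac{1+\psi b^2/c}{|\tilde g|_n^2}\le\frac\theta{|\tilde g|_n^2}.$$

**Proof:** We have $b=(1-\eta)\alpha\langle g,\tilde g\rangle_n$, $c=\alpha^2|\tilde g|_n^2$ and $z=y+(\alpha b/c)\tilde g$. For $j\ge i$ we also have $\langle y,\tilde g\rangle_j=-b/\alpha$, whence $r^{(j)}=|y|_j^2-b^2/c$. Among the first $i$ entries of $L^{-1}y$ only the last is nonzero, so
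$$|y|_i^2=\frac{(b/\alpha)^2}{|\tilde g|_n^2-|\tilde g|_{i-1}^2}.$$
The later entries of $L^{-1}y$ are arbitrary. This proves (i).

For $j\ge i$ we have $(Bs)^{[j]}=B^{[j]}s^{[j]}$. Thus the first three terms of (2.2), truncated, form the BFGS update of $B^{[j]}$ for the pair $(s^{[j]},wy^{[j]})$. This update multiplies the determinant by $wb/c$. It leaves $|z|_j^2$ unchanged, because $s^Tz=0$. Item (ii) now follows from the Sherman–Morrison formula and from $B_+^{[j]}s^{[j]}=wy^{[j]}$.

Item (iii) follows from (2.2), (2.1) and $y^{[j]}=0$. $\square$

A triangular step is *regular* if $\tilde g=g$ and $\eta=0$. In that case $\tilde g_+=g_+=z$. Define

$$m^{(j)}=|g|_j^2,\qquad t^{(j)}=\frac1{m^{(j)}}-\frac1m\ge0.$$

When $\tilde g=g$, the level is the least $i$ with $t^{(i)}=0$. The next result shows that the numbers $t^{(j)}$ behave like countdown clocks.

**Corollary 4.2** *A regular step of level $i$ satisfies*
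$$r^{(i)}=\frac1{t^{(i-1)}},\qquad a=m+r,\qquad m_+=r\,\frac{m+\theta r}{m+r}\in[r,\theta r],$$
*and*
$$t_+^{(j)}=\begin{cases}t^{(j)}-1/r,&j<i,\\ 1/r^{(j)}-1/r,&j\ge i,\end{cases}\qquad\qquad \frac{\Delta_+^{(j)}m_+^{(j)}}{\Delta^{(j)}m^{(j)}}=\begin{cases}1,&j<i,\\ (1-\varepsilon)r^{(j)}/a,&j\ge i.\end{cases}$$

**Proof:** Here $b^2/c=m$, $\kappa=1/m+\psi$ and $1/m_+=1/r-\psi$. For $j\ge i$, use Proposition 4.1(ii) and $m^{(j)}=m$. For $j<i$, Proposition 4.1(iii) gives $\Delta_+^{(j)}=\Delta^{(j)}(1-\kappa m^{(j)})$ and $m_+^{(j)}=m^{(j)}/(1-\kappa m^{(j)})$. $\square$

## 5 A nonconvergent sequence with almost exact linesearches

In this section $n$ is large in terms of $\varepsilon,\tau$, and iterations are numbered from $0$. Set

$$N_j=2^{n-j}\quad(2\le j\le n),\qquad N=N_2,\qquad \sigma=\rho^{N/16}=\rho^{\,2^{n-6}},\qquad i(k)=\min\{j\ge2:\ N_j\text{ divides }k\}.$$

Step $k$ will have level $i(k)$, so that the levels are visited like the digits of a binary counter. Level $1$ is never visited, and the first entry of the gradient never changes.

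The main task is to make each pivot grow faster than the preceding one. For the intermediate pivots this is arranged through the free entries of $y$. For the last pivot it follows from (1.3).

A state is called *initial* if $\tilde g=g$, its level is $2$, $1/2\le m\le\theta$, and $B_{11}\ge N^2$.

**Proposition 5.1** *Let $n$ be sufficiently large. From any initial state one can perform triangular steps $k=0,\dots,N-1$ such that:*

*(i) step $k$ has level $i(k)$, with $\eta_0=\sigma$ and $\eta_k=0$ for $k\ge1$;*

*(ii) the final state becomes initial when $B_N$ is replaced by $2B_N$;*

*(iii) $1/K\le b_k^2/c_k\le a_k\le K$;*

*(iv) the numbers $\ell_j=\log(\lambda_N^{(j)}/\lambda_0^{(j)})$ satisfy $\ell_1\ge0$ and $\ell_j\ge\ell_{j-1}+\sqrt N/2$ for $2\le j\le n$.*

**Proof:** Let
$$R_j=\sigma^{-2}\exp\big((j-2)\sqrt N\big)\quad(2\le j\le n-1),\qquad R_n=1.$$
For $2\le k<N$, set $h_k=1/R_j$ if $k=N_j$ for some $3\le j\le n-1$, and $h_k=1$ otherwise. Write $h[k,l)=h_k+\dots+h_{l-1}$. Let $\lceil k\rceil_j$ be the least multiple of $N_j$ that is not smaller than $k$. We shall arrange that

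$$\tilde g_k=g_k,\qquad t_k^{(j)}=h\big[k,\lceil k\rceil_j\big)\qquad(2\le k\le N,\ \ 2\le j\le n).\tag{5.1}$$

*Steps 0 and 1.* Take $\eta_0=\sigma$. Since $m_0^{(1)}=1/B_{11}\le N^{-2}$, Proposition 4.1(i) gives $r_0^{(2)}\le2N^{-2}$. For a parameter $X\in[N^{-2},1]$, choose $r_0$ so that
$$a_0=r_0+(1-\sigma)^2m_0=(1-\varepsilon)X\sigma^{-2}.$$
For large $n$ we have $r_0\ge N^2$.

Define $Z_j$ by $1/Z_j=1/r_0^{(j)}-\psi_0$. Then $Z_2\le2\theta N^{-2}$ and $Z_n\in[N^2,\theta\sigma^{-2}]$ are continuous functions of $X$. The values $Z_3\le\dots\le Z_{n-1}$ can be prescribed freely between them. We take $Z_{n-1}=1$.

From $z_0=y_0+(1-\sigma)g_0$ and (2.3),
$$(1-\sigma)g_1=z_0-\sigma y_0,\qquad (1-\sigma)\tilde g_1=z_0-\sigma^2y_0.$$
By Proposition 4.1(ii), in the inner products of $B_1$ and for $j\ge2$,

$$|g_1|_j^2=\frac{Z_j+X}{(1-\sigma)^2},\qquad \langle g_1,\tilde g_1\rangle_j=\frac{Z_j+\sigma X}{(1-\sigma)^2},\qquad |\tilde g_1|_j^2=\frac{Z_j+\sigma^2X}{(1-\sigma)^2}.\tag{5.2}$$

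Thus $(B_1,g_1,\tilde g_1)$ is a state of level $n$. Perform its step with $\eta_1=0$, so that $\tilde g_2=g_2$. Since $y_1$ is parallel to $e_n$ and $y_1^TH_2g_2=s_1^Tg_2/w_1=0$, we have $m_2=m_2^{(n-1)}$.

By Proposition 4.1 and (5.2), the coefficient $\kappa$ of step 1 is at most $\theta N^{-2}$. It is continuous in $X$ and independent of $Z_3,\dots,Z_{n-2}$. For $2\le j\le n-1$, the Sherman–Morrison formula gives
$$m_2^{(j)}=|g_1|_j^2+\frac{\kappa\langle g_1,\tilde g_1\rangle_j^2}{1-\kappa|\tilde g_1|_j^2}=:\Phi_X(Z_j).$$
By (5.2), $\Phi_X(Z)$ is jointly continuous and strictly increasing in $Z\in[0,1]$, with
$$Z+X\le\Phi_X(Z)\le Z+X+O(N^{-2}).$$
Condition (5.1) for $k=2$ now reads

$$\frac1{\Phi_X(Z_j)}-\frac1{\Phi_X(1)}=h[2,N_j)\qquad(2\le j\le n-2).\tag{5.3}$$

For $j=2$ the right side lies in $(1,N)$. The left side exceeds $N$ at $X=N^{-2}$, and it is at most $1$ at $X=1$. Hence some $X$ solves (5.3) for $j=2$, and we fix it. As $Z$ increases from $Z_2$ to $1$, the left side decreases from $h[2,N)$ to $0$. So the remaining equations have solutions $Z_2<Z_3<\dots<Z_{n-2}<1$.

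For later use we record that
$$1\le m_2\le3,\qquad Z_n\le b_1^2/c_1\le a_1\le4Z_n.$$
By Proposition 4.1, step 0 multiplies each $\Delta^{(j)}$, $j\ge2$, by a number within a factor $C$ of $\sigma^2/X$. Step 1 multiplies it by a number in $[1/C,1]$. Therefore

$$\log\big(\Delta_0^{(j)}/\Delta_2^{(j)}\big)=\log R_2+O(n)\qquad(2\le j\le n).\tag{5.4}$$

*Steps $2,\dots,N-1$.* Suppose that (5.1) holds at some $k<N$, and let $i=i(k)\ge3$. Then $t_k^{(i)}=0$ and $t_k^{(i-1)}=h[k,k+N_i)>0$, so the level is $i$. Take the regular step with
$$1/r_k^{(j)}=h[k,k+N_j)\qquad(j\ge i).$$
This choice is admissible, because it gives the forced value for $j=i$ and $r_k^{(j)}$ increases with $j$. In particular $r_k=1/h_k$. Corollary 4.2 then gives (5.1) at $k+1$. This proves (i).

Since $m_{k+1}\in[r_k,\theta r_k]$, item (iii) holds as well, and $1\le m_N\le\theta$. By Proposition 4.1(iii), each of the $N$ steps lowers $B_{11}$ by at most $2\theta$. For large $n$ this entry is therefore at most halved, so that $0\le\ell_1\le\log2$ and $m_N^{(1)}<m_N$. Together with $t_N^{(2)}=0$, this proves (ii).

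*Growth of the pivots.* By (5.1), $|\log(m_N^{(j)}/m_2^{(j)})|=O(n)$ for $j\ge2$. Corollary 4.2 thus gives

$$\log\frac{\Delta_2^{(j)}}{\Delta_N^{(j)}}=\sum_{\substack{2\le k<N\\ N_j\mid k}}\log\frac{a_k\,h[k,k+N_j)}{1-\varepsilon}+O(n).\tag{5.5}$$

Call $k$ *exceptional* if $k\in\{N_i,N_i+1\}$ for some $3\le i\le n-1$. In that case $\log a_k=\log R_i+O(1)$.

The other indices form at most $n$ intervals. On each of them $r_k=1$, $m_k\in[1,\theta]$ and $m_{k+1}=(m_k+\theta)/(m_k+1)$. Equivalently,
$$\frac{m_{k+1}-\sqrt\theta}{m_{k+1}+\sqrt\theta}=\frac{1-\sqrt\theta}{1+\sqrt\theta}\cdot\frac{m_k-\sqrt\theta}{m_k+\sqrt\theta}.$$
Hence the sum of $|\log a_k-\log(1+\sqrt\theta)|$ over all nonexceptional indices is $O(n)$.

Let $j<n$. Then $h[k,k+N_j)=N_j$ in all but at most $n$ terms of (5.5), and in those terms it lies in $[N_j/2,N_j]$. The exceptional indices occurring in the sum are the $N_i$ with $3\le i\le j$.

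For $j=n$, the two indices $N_i$ and $N_i+1$ together contribute $\log R_i+O(1)$, because $h_{N_i}=1/R_i$.

Since $(1+\sqrt\theta)/(1-\varepsilon)=4/\rho$, in both cases (5.4) and (5.5) give
$$\log\frac{\Delta_0^{(j)}}{\Delta_N^{(j)}}=\frac N{N_j}\log\frac{4N_j}\rho+\sum_{i=2}^j\log R_i+O(n).$$
Taking differences in $j$,
$$\ell_j=\frac N{2N_j}\log\frac{2N_j}\rho+\log R_j+O(n)\qquad(2\le j\le n).$$
In particular $\ell_2-\ell_1=\frac N8\log\frac1\rho+O(n)$, while for $j\ge3$
$$\ell_j-\ell_{j-1}=\frac N{4N_j}\log\frac{N_j}\rho+\log\frac{R_j}{R_{j-1}}+O(n).$$
For $3\le j<n$ this is at least $\sqrt N-O(n)$. For $j=n$ it is at least
$$\frac N4\log\frac1\rho-\frac N8\log\frac1\rho-n\sqrt N-O(n).$$
Since $\rho<1$ and $N=2^{n-2}$, item (iv) holds for large $n$. $\square$

### 5.1 Recovering the objective function

Replacing $B$ by $2B$ in (2.2) doubles $B_+$ and changes neither the search ray nor (2.3). We may therefore repeat the cycle of Proposition 5.1 indefinitely, doubling $B$ after each cycle. The doubling is only a normalization: the resulting pairs $(s_k,y_k)$ also obey the recursions of Section 2 without it.

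For a small $\xi\in(0,1)$, start from
$$B_0=N^2\,\mathrm{diag}(1,\xi^2,\dots,\xi^{2n-2}),\qquad g_0=\tilde g_0=\big(1,\ \xi\sqrt{N^2-1},\ 0,\dots,0\big)^T.$$
This state is initial, with $m_0=1$. Set $\xi_k=2^{-k/N}\xi$. The constants $K$ below do not depend on $\xi$ or $k$.

**Proposition 5.2** *If $\xi$ is small enough, then after a linear change of variables:*

*(i) the first entry of every $g_k$ equals $1$;*

*(ii) $\|y_k-s_k\|\le K\xi_k\|s_k\|$ and $\|s_k\|\ge K^{-k-1}\xi^n$;*

*(iii) $\sum_k\|s_k\|\le K$, and for $k<l\le\infty$*
$$\sum_{k\le j<l}\|s_j\|\le3\,\Big\|\sum_{k\le j<l}s_j\Big\|.$$

**Proof:** By Propositions 5.1(iii) and 2.1(ii), $D_k\le K$. Hence every pivot changes by at most a factor $K$ over $N$ consecutive steps. Proposition 5.1(iv) then gives

$$\lambda_k^{(j)}/\lambda_k^{(i)}\le K\xi_k^2\qquad(j<i).\tag{5.6}$$

Let $U=L_k^{-1}L_{k+1}$, which is unit lower triangular. The inequality $B_{k+1}\preceq2B_k$ implies $U_{ij}^2\le2\lambda_{k+1}^{(j)}/\lambda_k^{(i)}$, so $\|U-I\|\le K\xi_k$. As $L_0=I$, the matrices $L_k$ converge to a unit lower triangular $L_\infty$, and $\|L_k^{-1}L_\infty-I\|\le K\xi_k$.

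Consider step $k$, of level $i$, and put $s'=L_k^Ts_k$ and $y'=L_k^{-1}y_k$. The entries of $s'$ after the $i$-th vanish, and so do the entries of $y'$ before the $i$-th. Moreover $s'_i=y'_i=\pm\sqrt{b_k}$. By Proposition 5.1(iii),
$$\sum_j\lambda_k^{(j)}(y'_j)^2=a_k\le K,\qquad \sum_j(s'_j)^2/\lambda_k^{(j)}=c_k\le Kb_k^2.$$
The terms with $j=i$ show that

$$1/K\le\lambda_k^{(i)}b_k\le K.\tag{5.7}$$

By (5.6), all the other entries of $s'$ and $y'$ are then at most $K\xi_k\sqrt{b_k}$ in modulus.

Now change variables by $s\mapsto L_\infty^Ts$ and $g\mapsto L_\infty^{-1}g$. This preserves the first entry of $g$, which gives (i). The new $s_k$ and $y_k$ both lie within $K\xi_k\sqrt{b_k}$ of $s'_ie_i$. Since $\lambda_k^{(i)}\le K^k\xi^{2-2n}$, item (ii) follows from (5.7).

For (iii), first consider the steps of level $2$. For them
$$\lambda^{(2)}b=|y|_2^2=b^2/c+r^{(2)}\in[1/4,2\theta].$$
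From one such step to the next, $\lambda^{(2)}$ is multiplied by at least $\frac12\exp(\sqrt N/2)$. For large $n$ and small $\xi$, each of these steps is thus at least four times as long as the next one. Moreover, by (5.6) and (5.7),

$$\|s_j\|\le K\xi\|s_{j'}\|\qquad\text{if }|j-j'|\le N\text{ and }i(j)>i(j').\tag{5.8}$$

We claim that in every interval $[k,l)$ one step is at least twice as long as all the others together.

* Suppose the interval contains no multiple of $N$. Then it has fewer than $N$ elements, and exactly one of them has the lowest level. The claim follows from (5.8).
* Otherwise, take its first step of level $2$. The later steps of level $2$ add up to at most one third of its length. By (5.8), all the remaining steps add up to at most $K\xi$ times its length.

The claim gives the inequality in (iii). Applied to $[0,\infty)$, it also gives $\sum\|s_k\|\le\frac32\|s_0\|\le K$. $\square$

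**Theorem 5.3** *Let $0<\tau<\varepsilon<1$. There is $n_0=n_0(\varepsilon,\tau)$ with the following property. For all $n\ge n_0$, $\mu\in(0,1/2)$ and $\gamma\in(0,1)$, there exist a function $f\in C^2(\mathbb R^n)$ with Hölder continuous Hessian and*
$$(1-\gamma)I\preceq\nabla^2f(x)\preceq(1+\gamma)I\qquad(x\in\mathbb R^n),$$
*and a run of the PNCG scheme on $f$, from a suitable point and a suitable positive definite matrix, such that:*

*(i) all steps satisfy the strong Wolfe conditions with constants $\mu$ and $\sigma=\rho^{2^{n-6}}$, and no reset occurs;*

*(ii) all linesearches are exact, except one in every $2^{n-2}$;*

*(iii) the iterates converge, but $\|g_k\|\ge1$ for all $k$.*

**Proof:** Use the data of Proposition 5.2. Set $x_0=g_0$ and $x_{k+1}=x_k+s_k$, and define
$$u_k=g_k-x_k,\qquad \varphi_0=0,\qquad \varphi_{k+1}=\varphi_k+u_k^Ts_k.$$
Then $u_0=0$ and $u_{k+1}-u_k=y_k-s_k$. The three sequences converge, and $\|u_k\|+|\varphi_k|\le K\xi$. By Proposition 5.2(iii), the points $x_k$, $0\le k\le\infty$, are distinct. They form a closed set.

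Let $k<l\le\infty$ and $d=\|x_l-x_k\|$. Proposition 5.2 gives $\|u_j-u_k\|\le K\xi_kd$ for $k\le j\le l$. Hence
$$|\varphi_l-\varphi_k-u_k^T(x_l-x_k)|=\Big|\sum_{k\le j<l}(u_j-u_k)^Ts_j\Big|\le K\xi_kd^2,$$
and the left side obeys the same bound with $u_l$ in place of $u_k$.

Choose $\nu\in(0,1/(2n)]$ such that $K^\nu\le2^{1/N}$, where $K$ is the constant in Proposition 5.2(ii). This exponent is independent of $\xi$, and
$$\xi_k\le2\sqrt\xi\,\|s_k\|^\nu\le6\sqrt\xi\,d^\nu.$$
Theorem A.2 therefore applies with $\Omega=K\sqrt\xi$. It provides a function $\varphi$ with $\nu$-Hölder Hessian such that $\varphi(x_k)=\varphi_k$, $\nabla\varphi(x_k)=u_k$ and $\|\nabla^2\varphi\|\le K\sqrt\xi$.

Set $f(x)=\frac12\|x\|^2+\varphi(x)$. For small $\xi$ the Hessian bounds hold. Since $\nabla f(x_k)=g_k$, Proposition 2.1 shows that each $s_k$ is a positive multiple of the PNCG direction. That direction is a descent direction, because $g_k^TH_k\tilde g_k>0$.

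The ratio $\eta_k$ equals $\sigma$ when $N$ divides $k$. Otherwise it is zero, and then the linesearch is exact by convexity. Finally,
$$f(x_{k+1})-f(x_k)=g_k^Ts_k+\tfrac12\|s_k\|^2,\qquad (1-K\xi)\|s_k\|^2\le b_k\le|g_k^Ts_k|.$$
As $\mu<1/2$, the sufficient decrease condition holds for small $\xi$. Item (iii) follows from Proposition 5.2(i) and (iii). $\square$

Theorems 3.4 and 5.3 together answer our question.

**Corollary 5.4** *For fixed $0<\tau<\varepsilon<1$, the bounds (1.4) hold for all $n\ge n_0(\varepsilon,\tau)$. In particular,*
$$\log_2\log\frac1{\sigma^*(n)}=n+O(\log n).$$

**Remark 5.5** The initial preconditioner in Theorem 5.3 is very ill-conditioned. A linear change of variables turns it into the identity, and the ill-conditioning then passes to $f$. By (5.6), the condition numbers of the preconditioners diverge along the run. Thus the spectral assumption of [4, Section 3] does not follow from (1.2), strong convexity and the Wolfe conditions.

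## 6 Conclusions

For the full-memory preconditioner (1.2) with fixed parameters, an accurate linesearch alone guarantees convergence on strongly convex $C^2$ functions. The number of digits required in the worst case lies between constant multiples of $2^n$ and $n^32^n$. Both bounds come from the same mechanism: when the preconditioner has widely separated eigenvalues, tiny perturbations can turn termination in $n$ steps into a binary count of about $2^n$ steps. For large scale problems, a practical guarantee must therefore rest on more than a small Wolfe tolerance.

These are worst-case results over all steps allowed by the Wolfe conditions. They do not cover a specific linesearch code or the truncated implementation tested in [4]. It remains open whether the factor $n^3$ can be removed, and whether the function in Theorem 5.3 can be taken to be quadratic.

## A Appendix

**Lemma A.1** *Let $d_1,\dots,d_p$ be positive integers. Every word over $\{1,\dots,p\}$ of length at least $\prod_i(d_i+1)$ contains a block of consecutive letters whose largest letter $i$ occurs exactly $d_i+1$ times.*

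**Proof:** We argue by induction on $p$; the case $p=1$ is clear. If the letter $p$ occurs more than $d_p$ times, a suitable prefix works. Otherwise its occurrences cut the word into at most $d_p+1$ blocks over $\{1,\dots,p-1\}$. Let $\Pi=\prod_{i<p}(d_i+1)$. If every block were shorter than $\Pi$, the length of the word would be at most
$$d_p+(d_p+1)(\Pi-1)<(d_p+1)\Pi.$$
So the inductive hypothesis applies to one of the blocks. $\square$

We also use the following form of Whitney's extension theorem. It is the case of [13, Chapter VI, Theorem 4] in which the prescribed second derivatives are zero.

**Theorem A.2** *Let $F\subset\mathbb R^n$ be closed and $0<\nu<1$. Let $\varphi:F\to\mathbb R$ and $u:F\to\mathbb R^n$ be bounded by $\Omega$. Suppose that, for all $x,x'\in F$,*
$$|\varphi(x')-\varphi(x)-u(x)^T(x'-x)|\le\Omega\|x'-x\|^{2+\nu},\qquad \|u(x')-u(x)\|\le\Omega\|x'-x\|^{1+\nu}.$$
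*Then $\varphi$ extends to a $C^2$ function on $\mathbb R^n$ with $\nu$-Hölder Hessian, such that $\nabla\varphi=u$ on $F$ and $\|\nabla^2\varphi\|\le K'\Omega$ everywhere. The constant $K'$ depends only on $n$ and $\nu$.*
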